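# A Model Selection Test That Needs Neither Identification Nor Differentiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a test of which of two possibly misspecified likelihood models is closer to the distribution of an iid sample. Parameters may be unidentified or on the boundary, likelihoods may be nondifferentiable, and the best approximation within a model need not be unique. The test uses a standard normal critical value, involves no sample splitting, and is invariant to the order of the observations. It subtracts from the likelihood ratio a bootstrap penalty, which is justified by a new inequality for Gaussian processes.

We bound the size of the test in finite samples in two settings. The first imposes only envelope and entropy bounds and requires an additive tolerance. The second covers arbitrary subsets of an exponential family under a moment bound and requires no tolerance. Under margin and moment conditions, the test has the local power of Vuong's test when the models are sufficiently distinct. In the first setting it adapts to the margin exponent at a rate that is minimax apart from the tolerance. The test can be markedly conservative when the models nearly coincide.

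**Keywords:** Loss of identification; Multiplier bootstrap; Uniform size control; Vuong test

## 1. Introduction

Since Vuong (1989), the choice between two likelihood models has commonly been posed as a test of whether they are equally far from the truth in the Kullback–Leibler (KL) sense. Vuong's $t$-ratio is asymptotically standard normal when the two best approximations differ, but it degenerates when they coincide. Schennach and Wilhelm (2017), henceforth SW, restore a normal limit by weighting odd and even observations differently. Their statistic therefore depends on the order of the sample, and it loses power near degeneracy. Shi (2015) instead corrects the bias of the likelihood ratio and simulates a least favorable critical value. Liao and Shi (2020) and Hahn et al. (2026) allow growing numbers of parameters, and Bei and Navjeevan (2026) study the same degeneracy for smooth functions of a parameter.

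These methods expand the criterion around a unique, regular parameter value. Many models that one would like to compare admit no such expansion. Mixture, latent class and factor models lose identification (Drton 2009). Zero-inflated models have parameters on the boundary, and threshold models are not differentiable. Under misspecification, several different densities in a model can also be equally close to the truth. Vuong's test can then overreject severely even for strictly nonnested models (Example 1).

This article shows that the normal critical value can be kept without that structure and without splitting the sample. There are three main results.

The first concerns a Gaussian process with unknown mean and known covariance. We give lower confidence bounds that hold simultaneously for all coordinates of the mean and use the *one-dimensional* normal quantile (Theorem 1). The whole cost of searching over coordinates is covered by a bootstrap penalty, computed with twice the noise of the data. The inequality holds in every dimension and places no condition on the mean.

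The second carries this inequality over to iid data, with a finite-sample bound on the error in size (Theorem 2). It applies under envelope and entropy bounds, provided that a tolerance is subtracted from the likelihood ratio. It also applies with no tolerance to arbitrary subsets of an exponential family, under a fourth-moment bound on the sufficient statistic. When the test selects a model, it certifies that the *fitted* density beats every member of the rival model.

The third concerns power. Under a margin condition, the test agrees up to an explicit remainder with the $t$-test that knows both best approximations (Theorem 3). In the entropy setting, the order of this remainder cannot be improved, apart from the tolerance (Theorem 4).

As an illustration, suppose that both log-likelihoods are Lipschitz in a parameter from a compact set, with an envelope that has more than two moments. With a suitable tolerance, the test then controls asymptotic size uniformly and detects every KL gap of larger order than $n^{-1/2}$ (Corollary 2). Nothing else is assumed about the models or the distribution.

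Several earlier ideas are close to ours.

- Estimating a parameter on one part of the sample and evaluating it on another also avoids regularity conditions (Luedtke and van der Laan 2016; Wasserman, Ramdas, and Balakrishnan 2020; Park, Balakrishnan, and Wasserman 2023; Takatsu and Kuchibhotla 2025). The outcome then depends on the split or the ordering.
- White (2000), Chernozhukov, Lee, and Rosen (2013), Andrews, Kitagawa, and McCloskey (2024), and Zrnic and Fithian (2024) treat inference on a maximum or on a selected mean. They use simulated quantiles, conditioning, or test inversion. Hirano and Porter (2012) and Fang and Santos (2019) explain why unbiased estimation and the ordinary bootstrap fail in such problems.
- Our penalty descends from bootstrap estimates of optimism (Efron 1983; Ishiguro, Sakamoto, and Kitagawa 1997). It is also related to localized complexities (Bartlett, Bousquet, and Mendelson 2005; Koltchinskii 2006; Liang, Rakhlin, and Sridharan 2015) and to wild refitting (Wainwright 2025). The risk bounds in that literature do not have the exact normal quantile as their leading constant, which is what an efficient test needs.

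Theorem 1 is proved by combining Kwapień's (1994) median inequality with Gaussian isoperimetry. All proofs are in the Appendix.

## 2. Setup

Let $X_1,\dots,X_n$, $n\ge4$, be iid with distribution $P$, and write $Ph=E_Ph(X)$. We identify a model with its set of log densities, which may be conditional log densities. The two models are $\mathcal A$ and $\mathcal B$. Their members are assumed integrable, and the suprema in

$$d(P):=\sup_{f\in\mathcal A}Pf-\sup_{g\in\mathcal B}Pg$$

are assumed finite. Thus $d(P)$ is the KL distance from $P$ to $\mathcal B$ minus the distance to $\mathcal A$. We test $H_0:d(P)=0$ against $H_A:d(P)>0$ and $H_B:d(P)<0$. Neither model has to be correct, and the two may be nested, overlapping or disjoint. Suprema over a model are assumed measurable.

For a function $h$ with sample mean $\bar h$, define

$$S(h):=\sum_{i=1}^nh(X_i),\qquad \hat s(h):=\Big(\sum_{i=1}^n(h(X_i)-\bar h)^2\Big)^{1/2},\qquad W(h):=\sum_{i=1}^ne_i\,(h(X_i)-\bar h).$$

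Here $e_1,\dots,e_n$ are independent $N(0,1)$ variables, and $E_e$ denotes expectation over them with the data held fixed. If $\hat f$ and $\hat g$ are the maximum likelihood fits, Vuong's statistic is $S(\hat f-\hat g)/\hat s(\hat f-\hat g)$. The standard normal distribution function is $\Phi$.

## 3. The Test Statistic

The statistic is suggested by an idealized problem in which the log-likelihood is a Gaussian process.

**Theorem 1.** *Let $T$ be countable. Let $X_\theta=\mu_\theta+G_\theta$, $\theta\in T$, where the $\mu_\theta$ are real numbers and $G$ is a centered Gaussian process. Let $\sigma_\theta$ and $\sigma_{\theta\theta'}$ be the standard deviations of $G_\theta$ and $G_\theta-G_{\theta'}$, and let $\tilde G$ be an independent copy of $G$. For $z\ge0$, put*

$$\Pi_\theta:=E\Big[\sup_{\theta'\in T}\big\{X_{\theta'}-X_\theta+2(\tilde G_{\theta'}-\tilde G_\theta)+z\sigma_{\theta\theta'}\big\}\,\Big|\,X\Big].$$

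*Then*

$$\Pr\big(\mu_\theta\ge X_\theta-z\sigma_\theta-\Pi_\theta\ \text{ for all }\theta\in T\big)\ge\Phi(z).$$

The penalty $\Pi_\theta$ depends only on the data and the covariance. It is close to zero if $\theta$ is a clear winner, and it grows with the number and diversity of close competitors. No preliminary test or estimate of the set of maximizers is involved.

The idea of the proof is that $X_\theta+G_\theta=\mu_\theta+2G_\theta$ is a process with doubled noise. Its maximum is a convex function of the noise, so its median is at most its mean. That mean is bounded by its bootstrap analog up to a linear term, and subtracting a linear term preserves convexity. Isoperimetry then turns the statement about the median into one about any higher quantile.

*Remark 1.* The factor 2 cannot be replaced by any $t\in[0,\sqrt3)$. Take $N$ independent standard normal coordinates with $\mu=0$. The bound for the largest coordinate is then $(2-\sqrt{1+t^2}+o_p(1))\sqrt{2\log N}$, which is positive with probability tending to one as $N\to\infty$.

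We now return to the iid sample. Fix $z\ge0$ and a tolerance $\rho\ge0$. For $f\in\mathcal A$, define

$$\Pi_A(f):=E_e\sup_{f'\in\mathcal A}\big\{S(f'-f)+\sqrt5\,W(f'-f)+z\,\hat s(f'-f)\big\}.\tag{1}$$

This is nonnegative, since $f'=f$ is allowed. Using $\sqrt5$ instead of 2 leaves room for estimating the covariance. Given any estimator $\hat f\in\mathcal A$, our statistic is

$$L_A:=\inf_{g\in\mathcal B}\big\{S(\hat f-g)-z\,\hat s(\hat f-g)\big\}-\Pi_A(\hat f)-\rho.\tag{2}$$

Define $\Pi_B$ and $L_B$ by exchanging the models, with an estimator $\hat g\in\mathcal B$.

## 4. The Model Selection Test

For a nominal level $\alpha$, set $z=\Phi^{-1}(1-\alpha/2)$. **Select A if $L_A>0$, select B if $L_B>0$, and otherwise do not reject $H_0$.** The two selections exclude each other, because $L_A>0$ implies $S(\hat f-\hat g)>0$.

In words, A is selected when its fitted density passes a one-sided $t$-test against every member of B after paying the penalty. The penalty involves model A alone. It is an expectation, so it can be simulated to any accuracy when finite. The decision does not depend on the order of the sample, provided that the estimators do not.

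*Remark 2.* Size control does not require $\hat f$ to maximize the likelihood. It does require the optimizations in (1) and (2) to be global. For an unbounded model the penalty may be infinite, in which case that model is never selected.

## 5. Large Sample Properties of the Test

### 5.1. Uniformity

We use one of the following two assumptions.

**Assumption 1.** There are constants $b>0$, $\delta\in[0,1]$ and $K\ge\log n$ such that:

(i) Every $f\in\mathcal A\cup\mathcal B$ satisfies $|f|\le F$, where $nP[F\,1\{F>b\}]\le\delta b$.

(ii) Each model can be partitioned into at most $e^K$ cells. For each cell there is a function $D$ with $PD\le b/n$ such that $|f-f'|\le D$ for all $f,f'$ in the cell.

Part (ii) is a bound on bracketing entropy. It holds with $K$ of order $p\log n$ for $p$-dimensional Lipschitz families (Section 6). It also permits discontinuities, as in threshold models.

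**Assumption 2.** There is a function $\xi$ with values in $\mathbb R^m$ such that $P\xi=0$, $P\xi\xi^\top=I$ and $P|\xi|^4\le M$. On a set of $P$-probability one, every difference of two members of $\mathcal A\cup\mathcal B$ is an affine function of $\xi$.

This covers arbitrary subsets of a common exponential family, with $\xi$ the standardized sufficient statistic. Examples are Gaussian regressions, factor models and covariance structures under any constraints. It also covers all models with positive cell probabilities on a finite sample space, including latent class models. The distribution $P$ need not belong to the family.

**Theorem 2.** *There is a constant $C$, depending only on $z$, with the following property. Put*

$$\eta:=\begin{cases}\delta+C/n+C\,(bK^4/\rho)^{1/3}&\text{under Assumption 1, with }\rho>0,\\[2pt] C\,(M^2/n)^{1/3}&\text{under Assumption 2, with }\rho\ge0.\end{cases}$$

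*For each fixed $g\in\mathcal A\cup\mathcal B$, with probability at least $\Phi(z)-\eta$,*

$$nP(f-g)\ \ge\ S(f-g)-z\,\hat s(f-g)-\Pi_A(f)-\rho\qquad\text{for all }f\in\mathcal A.\tag{3}$$

**Corollary 1.** *Under either assumption, for any estimators $\hat f$ and $\hat g$,*

$$\Pr\Big(L_A/n\le P\hat f-\sup_{g\in\mathcal B}Pg\Big)\ge1-\alpha/2-\eta,$$

*and likewise for B. Hence A is selected with probability at most $\alpha/2+\eta$ whenever $d(P)\le0$, and the size is at most $\alpha+2\eta$. The interval $[L_A/n,\,-L_B/n]$ covers $d(P)$ with probability at least $1-\alpha-2\eta$.*

The error $\eta$ depends on $P$ and the models only through the displayed constants. Size control is therefore uniform over any class on which $\eta\to0$, including classes of growing dimension. No variance needs to be bounded away from zero, and the suprema defining $d(P)$ need not be attained.

### 5.2. Local Power

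Power depends on how sharply each model's best approximation is determined. We measure this by a margin condition of the kind introduced by Mammen and Tsybakov (1999).

**Assumption 3.** The suprema defining $d(P)$ are attained at some $f^*$ and $g^*$, and $\sigma^2:=\operatorname{var}_P(f^*-g^*)<\infty$. For some $c_0<\infty$ and $\beta\in[0,1]$,

$$P(f-f^*)^2\le c_0\,[P(f^*-f)]^\beta,\qquad P(g-g^*)^2\le c_0\,[P(g^*-g)]^\beta$$

for all $f\in\mathcal A$ and $g\in\mathcal B$, with $0^0=1$.

The case $\beta=0$ only bounds second moments, and it permits ties between different densities. The case $\beta=1$ holds for a Lipschitz model with square-integrable envelope whose expected log-likelihood falls off quadratically from its maximizer. It also holds for any correctly specified model with bounded log-likelihood ratios, identified or not. To see this, apply $y^2\le c_0(e^{-y}-1+y)$, valid on a bounded interval, to $y=f^*-f$. The test does not use $\beta$ or $c_0$.

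**Theorem 3.** *Let $P$, the models and $\rho$ vary with $n$. Suppose that Assumption 3 holds with fixed $c_0$ and $\beta$, and that $\hat f$ maximizes the likelihood over $\mathcal A$. Suppose also that either*

*(a) Assumption 1 holds with $\delta\to0$ and $\rho\ge bK^4$, in which case put $r_n:=(K/n)^{1/(2-\beta)}+\rho/n$; or*

*(b) Assumption 2 holds, in which case put $r_n:=(m/n)^{1/(2-\beta)}+\rho/n$.*

*Then*

$$L_A=S(f^*-g^*)-z\,\hat s(f^*-g^*)+O_p(nr_n).\tag{4}$$

*Consequently:*

*(i) If $d(P)/(\sigma/\sqrt n+r_n)\to\infty$, then A is selected with probability tending to one.*

*(ii) Suppose that $\sqrt n\,r_n/\sigma\to0$ and $\sqrt n\,d(P)/\sigma\to\lambda$, and that $(f^*-g^*-d(P))/\sigma$ has a bounded moment of some order above two. Then A is selected with probability tending to $\Phi(\lambda-z)$.*

Part (ii) is the local power of Vuong's test in the regular nondegenerate case. With $\lambda=0$, it shows that the level $\alpha/2$ is attained. Part (i) also covers degeneracy. For example, under Assumption 2 with fixed $m$, $\beta=1$ and $\rho=0$, the test detects every gap of larger order than $\sigma/\sqrt n+1/n$.

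The next theorem shows that the first term of $r_n$ in case (a) is unavoidable. The construction is of the type used for classification by Massart and Nédélec (2006).

**Theorem 4.** *Let $\beta\in[0,1]$ and $\log n\le K\le n$, and put $\kappa:=(K/n)^{1/(2-\beta)}$. There are two models and distributions $P_0,P_1,\dots,P_N$ with the following properties.*

*(i) All of the distributions satisfy Assumption 1 with $b=1$ and $\delta=0$, and $d(P_0)=0$.*

*(ii) Each $P_j$, $j\ge1$, satisfies Assumption 3 with $c_0=5$, and has $d(P_j)\ge\kappa/4$ and $\sigma/\sqrt n\le\kappa/\sqrt K$.*

*(iii) Any test that selects A with probability at most $\alpha$ under $P_0$ does so with probability at most $\alpha+e^{-K/4}$ under some $P_j$.*

For $\beta<1$, with $b$, $K$ and $\rho$ bounded by powers of $\log n$, the tolerance is negligible and the two theorems match. For $\beta=1$, they differ by a factor of order $\rho/K$. Theorem 4 is a worst case over models. Particular regular models of large dimension admit faster rates than ours (Liao and Shi 2020).

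## 6. Choice of the Tolerance

Under Assumption 2 one should take $\rho=0$. Under Assumption 1 alone some tolerance is necessary. Let both models be single densities on two points, with $f-g$ equal to $-1$ with probability $1/(n+1)$ and to $1/n$ otherwise. Then $d(P)=0$. Yet with probability at least $1/e$ the rare point is not observed, and $L_A=1-\rho$.

For fixed parametric models, a suitable tolerance depends only on the tails.

**Definition 1.** Two models form a *Lipschitz pair* with envelope $F$ if each is of the form $\{\ell(\cdot;\theta):\theta\in\Theta\}$, where $\Theta$ is a compact subset of the unit ball of $\mathbb R^p$ and

$$|\ell(x;\theta)|\le F(x),\qquad|\ell(x;\theta)-\ell(x;\theta')|\le F(x)\,|\theta-\theta'|.$$

**Corollary 2.** *Fix a Lipschitz pair and a constant $M_0>0$, and use the maximum likelihood fits. Take either*

- *$\mathcal P=\{P:PF^q\le M_0\}$ and $\rho=n^\gamma$, where $1/q<\gamma<1/2$; or*
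- *$\mathcal P=\{P:Pe^{F/M_0}\le2\}$ and $\rho=(\log n)^6$.*

*Then:*

*(i) $\displaystyle\limsup_{n\to\infty}\ \sup_{P\in\mathcal P:\,d(P)=0}\Pr(\text{reject }H_0)\le\alpha$.*

*(ii) Along any sequence in $\mathcal P$ with $\sqrt n\,d(P)\to\infty$, A is selected with probability tending to one.*

*(iii) If Assumption 3 holds with $\beta=1$ and fixed $c_0$, the condition in (ii) can be weakened to $d(P)/(\sigma/\sqrt n+\rho/n)\to\infty$.*

For comparison, Theorem 3 of SW shows that near degeneracy their test needs a gap of order $\varepsilon_n/\sqrt n$, where $\varepsilon_n$ is their weighting parameter. With $\varepsilon_n$ of order $n^{-1/6}$, roughly their recommendation, this is $n^{-2/3}$. With $\beta=1$, our boundary is $n^{-3/4}$ if $F$ has more than four moments and $\gamma=1/4$. It is $(\log n)^6/n$ under an exponential moment, and $1/n$ under Assumption 2 with fixed $m$. These tolerances are asymptotic prescriptions, and we do not provide a data-driven rule.

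## 7. Extensions

The proofs of Theorems 2 and 3 never use the fact that the functions are log densities. They apply unchanged to any criterion that is a sample average, such as squared error, quantile loss or classification accuracy.

Theorem 2 also handles many models at once. Let $\mathcal A$ be the union of $J$ candidates, which increases $K$ by at most $\log J$. Retain $g\in\mathcal A$ if

$$S(\hat f-g)-z\,\hat s(\hat f-g)\le\Pi_A(\hat f)+\rho.$$

By (3), any given maximizer of $Pf$ over $\mathcal A$ is retained with probability at least $\Phi(z)-\eta$. The candidates that contain a retained density therefore form a model confidence set, with no adjustment of $z$. Dependent data are not covered by our results.

## 8. Examples

**Example 1 (Ties).** Let $P=N(0,I_{p+1})$. Model A consists of the distributions $N((\theta,0),I)$ with $\theta\in\mathbb R^p$ and $|\theta|=1$. Model B is the single distribution $N((0,1),I)$. The models are disjoint, and both are at KL distance $1/2$ from $P$.

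Vuong's statistic converges to $(\chi_p-Z)/\sqrt2$, where $Z$ is standard normal and independent of $\chi_p$. Its limiting rejection probability under this null tends to one as $p$ grows. The pseudo-true value is not unique, so the theory of SW and Shi does not apply. Assumption 2 holds with $m=p+1$, so for each $p$ our test controls asymptotic size with $\rho=0$. It also detects every gap of larger order than $n^{-1/2}$ under nearby distributions $N(\mu,I)$.

**Example 2 (The cost in a regular problem).** Let A be $\{N(\theta,1):\theta\in\mathbb R\}$ and let B be $\{N(0,1)\}$. With $\hat\sigma^2$ the sample variance and $Z$ standard normal,

$$\Pi_A(\hat f)=\tfrac12\hat\sigma^2E(\sqrt5\,|Z|+z)^2.$$

At $z=1.96$ and $\rho=0$, this equals $7.92\,\hat\sigma^2$, and A is selected when $|\sqrt n\bar X/\hat\sigma|>6.40$. The threshold does not grow with $n$, but it is far above the value 1.96 available to someone who exploits the nesting. Tests designed for regular models can therefore be considerably more powerful near degeneracy.

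## Appendix: Proofs

Write $\nu(h):=S(h)-nPh$ and $s(h):=(n\operatorname{var}_Ph)^{1/2}$. Throughout, $Z$ is a standard normal vector, and $C$ is a constant that depends at most on $z$ and may change from line to line.

### A.1. Results used

**(T1)** If $\varphi$ is convex and $\varphi(Z)$ is integrable, then $\Pr(\varphi(Z)\le E\varphi(Z))\ge1/2$ (Kwapień 1994).

**(T2)** If $Z$ lies in a closed set with probability at least $1/2$, then it lies within distance $z$ of that set with probability at least $\Phi(z)$ (Sudakov and Tsirelson 1974; Borell 1975).

**(T3)** Let $U$ and $V$ be centered Gaussian vectors with $E(U_j-U_k)^2\le E(V_j-V_k)^2$ for all $j,k$. Then $E\max_j(c_j+U_j)\le E\max_j(c_j+V_j)$ for any constants $c_j$ (Adler and Taylor 2007, Theorem 2.2.3).

**(T4)** Let $Y=n^{-1/2}\sum_i\xi_i$, where the $\xi_i\in\mathbb R^m$ are iid with mean zero and identity covariance. For convex $Q$, $|\Pr(Y\in Q)-\Pr(Z\in Q)|\le Cm^{1/4}E|\xi_1|^3/\sqrt n$ (Bentkus 2003).

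**(T5)** Consider $n\ge4$ iid vectors with $N\ge3$ coordinates, each with mean zero and variance one and bounded by $H$. The probability that their normalized sum lies in a given rectangle differs from its Gaussian counterpart by at most $C(H^2\log^7(Nn)/n)^{1/6}$ (Chernozhukov, Chetverikov, and Kato 2017, Proposition 2.1).

**(T6)** Let $h$ take values in an interval of length $c$, and let $x>0$. Each of

$$|\nu(h)|\le s(h)\sqrt{2x}+cx/3,\qquad|\hat s(h)-s(h)|\le c(\sqrt{2x}+1)$$

fails with probability at most $2e^{-x}$. The first is Bernstein's inequality. The second is Theorem 10 of Maurer and Pontil (2009), rescaled.

### A.2. Proof of Theorem 1

**Lemma 1.** *Let $T$ be finite, $\mu_\theta\in\mathbb R$, $a_\theta\in\mathbb R^k$ and $z\ge0$. There are a number $u\ge\max_\theta\mu_\theta$ and a convex combination $v$ of the $a_\theta$ with the following properties.*

*(i) We have $\Pr(Z\in Q)\ge\Phi(z)$, where*

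$$Q:=\{y:\ \mu_\theta+(2a_\theta-v)\cdot y\le u+z|2a_\theta-v|\ \text{ for all }\theta\in T\}.$$

*(ii) If $y$ satisfies the $\theta$th inequality defining $Q$ with $\tau\ge0$ added to its right side, then*

$$a_\theta\cdot y\le z|a_\theta|+E\max_{\theta'\in T}\big\{\mu_{\theta'}-\mu_\theta+(a_{\theta'}-a_\theta)\cdot(y+2Z)+z|a_{\theta'}-a_\theta|\big\}+\tau.$$

*Proof.* Order $T$, and let $\theta^\circ$ be the first maximizer of $\mu_\theta+2a_\theta\cdot Z$. Put

$$u:=E[\mu_{\theta^\circ}+2a_{\theta^\circ}\cdot Z],\qquad v:=Ea_{\theta^\circ}.$$

For every $\theta$, $u\ge E[\mu_\theta+2a_\theta\cdot Z]=\mu_\theta$.

The function $\varphi(y):=\max_\theta\{\mu_\theta+(2a_\theta-v)\cdot y\}$ is convex. Since $E[v\cdot Z]=0$, we have $E\varphi(Z)=u$. By (T1), the closed set $\{\varphi\le u\}$ has Gaussian measure at least $1/2$. Every point within distance $z$ of this set belongs to $Q$, so (T2) gives (i).

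For (ii), rewrite the hypothesis as

$$a_\theta\cdot y\le(u+v\cdot y)-(\mu_\theta+a_\theta\cdot y)+z|2a_\theta-v|+\tau.$$

By the definitions of $u$ and $v$,

$$u+v\cdot y=E[\mu_{\theta^\circ}+a_{\theta^\circ}\cdot(y+2Z)],\qquad|2a_\theta-v|\le|a_\theta|+E|a_{\theta^\circ}-a_\theta|.$$

Substituting, and using $E[a_\theta\cdot Z]=0$, gives

$$a_\theta\cdot y\le z|a_\theta|+E\big[\mu_{\theta^\circ}-\mu_\theta+(a_{\theta^\circ}-a_\theta)\cdot(y+2Z)+z|a_{\theta^\circ}-a_\theta|\big]+\tau.$$

Bound the bracket by its maximum over $T$. ∎

For finite $T$, write $G_\theta=a_\theta\cdot Y$ with $Y$ standard normal. Lemma 1 with $y=Y$ and $\tau=0$ is then Theorem 1.

For countable $T$, take finite sets $T_j\uparrow T$. Enlarging the index set increases each penalty. Hence the event that the bounds, with the full penalty, hold for all $\theta\in T_j$ has probability at least $\Phi(z)$. These events decrease to the required one. ∎

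### A.3. Proof of Theorem 2 and Corollary 1

Inequality (3) is equivalent to

$$\nu(f-g)\le z\,\hat s(f-g)+\Pi_A(f)+\rho.\tag{A.1}$$

Since $\hat s$ is a seminorm and $E_eW=0$, for any $f,f_0\in\mathcal A$,

$$\Pi_A(f)\le\Pi_A(f_0)-S(f-f_0)+z\,\hat s(f-f_0).\tag{A.2}$$

In both cases below we take a finite $T\subset\mathcal A$ and a vector $\xi$ with mean zero and identity covariance such that, almost surely,

$$f-g-P(f-g)=a_f\cdot\xi/\sqrt n\qquad(f\in T).$$

Put $\mu_f:=nP(f-g)$ and $Y:=n^{-1/2}\sum_i\xi(X_i)$. Then $\nu(f-g)=a_f\cdot Y$, $s(f-g)=|a_f|$ and $s(f'-f)=|a_{f'}-a_f|$. The conclusion of Lemma 1(ii) at $y=Y$ reads

$$\nu(f-g)\le z\,s(f-g)+E_Z\max_{f'\in T}\big\{S(f'-f)+2(a_{f'}-a_f)\cdot Z+z\,s(f'-f)\big\}+\tau.\tag{A.3}$$

**Under Assumption 2.** Use the given $\xi$, and let $\hat\Sigma$ be its sample covariance. Put $\varepsilon:=(M/n)^{1/3}$. Note that $M\ge m^2\ge1$. We may assume $\varepsilon\le1/5$ and $M^2\le n$, since otherwise the claim is trivial for large $C$.

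The operator norm of $\hat\Sigma-I$ is at most

$$\Big\|n^{-1}\sum_i\xi(X_i)\xi(X_i)^\top-I\Big\|_F+|Y|^2/n.$$

The first term has second moment at most $M/n$, and the second has mean $m/n$. By Markov's inequality, the event $\mathcal E:=\{\|\hat\Sigma-I\|\le\varepsilon\}$ has probability at least $1-5\varepsilon$.

On $\mathcal E$, every difference $h$ of members of the models satisfies $\hat s(h)^2\ge(1-\varepsilon)s(h)^2$. In particular,

$$5\hat s(h)^2\ge4s(h)^2,\qquad z\,\hat s(h)\ge z_0\,s(h),\quad\text{where }z_0:=(1-\varepsilon)z.$$

Apply Lemma 1 with $z_0$. The set $Q$ is convex, so (T4) gives

$$\Pr(Y\in Q)\ge\Phi(z)-z\varepsilon-CM^{7/8}/\sqrt n.$$

On $\mathcal E\cap\{Y\in Q\}$, (A.3) holds for all $f\in T$ with $z_0$ in place of $z$ and $\tau=0$. Replace each $z_0s$ by the larger $z\hat s$. Then apply (T3), conditionally on the data, to replace $2(a_{f'}-a_f)\cdot Z$ by $\sqrt5\,W(f'-f)$. This gives (A.1) for all $f\in T$, with probability at least $\Phi(z)-C(M^2/n)^{1/3}$.

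This bound does not depend on $T$. Let $T$ increase to a countable subset of $\mathcal A$ whose coefficient vectors are dense among those of $\mathcal A$ in $\mathbb R^{m+1}$. By (A.2), either $\Pi_A$ is infinite throughout, or both sides of (A.1) are continuous in the coefficients. Thus (A.1) extends to all of $\mathcal A$.

**Under Assumption 1.**

*Step 1: Truncation and discretization.* Multiply every function by $1\{F\le b\}$, and replace each $D$ by $\min(D,2b)$. The sample quantities are unchanged with probability at least $1-nP(F>b)\ge1-\delta$. Each $nPf$ changes by at most $b$. At a cost of $\delta$ in probability and $2b$ in (A.1), we may therefore assume $|f|\le b$ throughout.

Let $T$ contain one representative from each cell of $\mathcal A$, and write $f_0$ for the representative of $f$. Apply (T6) with $x=3K$ to all differences $h$ of members of $T\cup\{g\}$, and to the functions $D$. The latter satisfy $nPD\le b$ and $s(D)^2\le2b^2$. Since $e^{-K}\le1/n$, we obtain an event $\mathcal E$ of probability at least $1-C/n$ on which

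$$|\hat s(h)-s(h)|\le Cb\sqrt K,\qquad|\nu(h)|\le C\big(s(h)\sqrt K+bK\big)\tag{A.4}$$

for all these $h$, and

$$\sum_i|f-f_0|(X_i)\le CbK\quad\text{for all }f\in\mathcal A.\tag{A.5}$$

*Step 2: Gaussian approximation.* Let $\xi$ be an orthonormal basis in $L^2(P)$ of the span of the centered functions $f-g$, $f\in T$. Apply Lemma 1, and let $\bar f$ be the convex combination of members of $T$ with the weights that define $v$.

Put $h_f:=2f-g-\bar f$, so that $|h_f|\le4b$. The $f$th inequality defining $Q$, evaluated at $Y$, is

$$\mu_f+\nu(h_f)\le u+z\,s(h_f).\tag{A.6}$$

Put $s_0:=\rho/(4\sqrt K)$, and consider first those $f$ with $s(h_f)\ge s_0$. The variables $\sqrt n\,(h_f-Ph_f)/s(h_f)$ have mean zero and variance one, and are bounded by $H=8b\sqrt n/s_0$. The corresponding inequalities (A.6) define a rectangle for their normalized sums, and its Gaussian probability is at least $\Phi(z)$. Repeat coordinates if there are fewer than three. By (T5), these inequalities all hold with probability at least

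$$\Phi(z)-C(b^2K^7/s_0^2)^{1/6}\ \ge\ \Phi(z)-C(bK^4/\rho)^{1/3}.$$

For the remaining $f$, apply (T6) with $x=2K$. With probability at least $1-2/n$, all of them satisfy

$$\nu(h_f)\le\tau:=\rho/2+16bK/3.$$

Because $u\ge\mu_f$, they satisfy (A.6) with $\tau$ added to the right side. Hence (A.3) holds for all $f\in T$ with probability at least $\Phi(z)-2/n-C(bK^4/\rho)^{1/3}$.

*Step 3: Estimated covariances.* Work on the intersection of this event with $\mathcal E$. Let $\omega=Cb\sqrt K$ be the first bound in (A.4). Replacing $zs$ by $z\hat s$ in (A.3) costs at most $2z\omega$. Also,

$$4s(h)^2\le4(\hat s(h)+\omega)^2\le5\hat s(h)^2+20\omega^2.$$

Let $\zeta_{f'}$, $f'\in T$, be independent standard normal variables. The increments of $\sqrt5\,W(f')+\sqrt{10}\,\omega\zeta_{f'}$ then have variances at least as large as those of $2a_{f'}\cdot Z$. By (T3) and $E\max_{f'}\zeta_{f'}\le\sqrt{2K}$,

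$$\nu(f-g)\le z\,\hat s(f-g)+\Pi_A(f)+\rho/2+CbK\qquad(f\in T).\tag{A.7}$$

*Step 4: The whole model.* For any $f\in\mathcal A$, (A.5) bounds both $|S(f-f_0)|$ and $\hat s(f-f_0)$ by $CbK$. Also $n|P(f-f_0)|\le b$. By (A.2) with $f$ and $f_0$ exchanged, (A.7) extends to all $f\in\mathcal A$ with a larger $C$. This $C$ also absorbs the truncation cost $2b$.

If $\rho\ge2CbK$, this proves (A.1). Otherwise $bK^4/\rho$ is bounded away from zero, and the theorem is trivial for a large enough constant. ∎

**Proof of Corollary 1.** Choose $g_j\in\mathcal B$ with $Pg_j\uparrow\sup_{\mathcal B}Pg$. By (3), the event $\{L_A>nP(\hat f-g_j)\}$ has probability at most $\alpha/2+\eta$. These events increase to $\{L_A/n>P\hat f-\sup_{\mathcal B}Pg\}$, which proves the first claim. The others follow from $P\hat f\le\sup_{\mathcal A}Pf$ and symmetry. ∎

### A.4. Proof of Theorem 3

Put $L^*:=S(f^*-g^*)-z\hat s(f^*-g^*)$, $R_A:=\Pi_A(f^*)$ and $R_B:=\Pi_B(g^*)$.

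*Step 1: Comparison with $L^*$.* Since $E_eW=0$, every $f\in\mathcal A$ satisfies

$$S(f-f^*)+z\hat s(f-f^*)\le R_A,$$

and similarly for $\mathcal B$. Because $S(\hat f-f^*)\ge0$, we get $z\hat s(\hat f-f^*)\le R_A$. By (A.2), it follows that $\Pi_A(\hat f)\le2R_A$.

The triangle inequality gives $S(\hat f-g)-z\hat s(\hat f-g)\ge L^*-R_A-R_B$ for every $g\in\mathcal B$. At $g=g^*$, the same expression is at most $L^*+R_A$. Hence

$$|L_A-L^*|\le3R_A+R_B+\rho.\tag{A.8}$$

It remains to show that $R_A=O_p(nr_n)$. The argument for $R_B$ is identical.

*Step 2: The margin.* Write $\Delta_f:=P(f^*-f)\ge0$. Assumption 3 gives $s(f-f^*)\le(nc_0\Delta_f^\beta)^{1/2}$. For $t\ge0$,

$$\sup_{\Delta\ge0}\big\{t(nc_0\Delta^\beta)^{1/2}-n\Delta\big\}\le n\,(c_0t^2/n)^{1/(2-\beta)}.\tag{A.9}$$

Indeed, put $\Delta_0=(c_0t^2/n)^{1/(2-\beta)}$. The expression in braces is negative for $\Delta>\Delta_0$ and at most $n\Delta_0$ otherwise. The right side of (A.9) is concave in $t^2$.

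*Step 3: Case (b).* Let $V:=n^{-1/2}\sum_ie_i(\xi(X_i)-\bar\xi)$. The expression maximized in $\Pi_A(f^*)$ is at most $t\,s(f-f^*)-n\Delta_f$, where

$$t:=|Y|+\sqrt5\,|V|+z\|\hat\Sigma\|^{1/2}.$$

We have $E_et^2\le3\{|Y|^2+(5+z^2)\operatorname{tr}\hat\Sigma\}=O_p(m)$. By (A.9) and Jensen's inequality, $R_A=O_p(n(m/n)^{1/(2-\beta)})$.

*Step 4: Case (a).* Truncate and discretize as in Step 1 of Section A.3, with $f^*$ as the representative of its cell. Truncation does not increase $P(f-f^*)^2$, and it changes $nP(f-f^*)$ by at most $2b$. Below, $\Delta_f$ retains its value before truncation. The event $\mathcal E$, together with the event that truncation leaves the sample unchanged, has probability tending to one. Work on this event.

Put

$$\zeta:=\max_{f_0\in T}\frac{|W(f_0-f^*)|}{\hat s(f_0-f^*)},$$

with $0/0=0$. Given the data, this is a maximum of at most $e^K$ absolute standard normal variables, so $E_e\zeta^2\le CK$. By (A.5),

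$$|W(f-f_0)|\le CbK\max_i|e_i|,\qquad\text{and}\qquad E_e\max_i|e_i|\le C\sqrt K.$$

Using (A.4) and (A.5), the expression maximized in $\Pi_A(f^*)$ is at most

$$C(\sqrt K+\zeta)\,(nc_0\Delta_{f_0}^\beta)^{1/2}-n\Delta_{f_0}+Cb\sqrt K\,\zeta+CbK\big(1+\max_i|e_i|\big).$$

By (A.9) and Jensen's inequality,

$$R_A\le Cn(c_0K/n)^{1/(2-\beta)}+CbK^{3/2}.$$

Since $bK^{3/2}\le\rho$, this proves (4).

*Step 5: Consequences.* Both $\nu(f^*-g^*)$ and $\hat s(f^*-g^*)$ have second moment at most $n\sigma^2$. Thus $L_A=nd(P)+O_p(\sqrt n\sigma+nr_n)$, which gives (i).

In (ii), Lyapunov's theorem gives $\nu(f^*-g^*)/(\sqrt n\sigma)\to_dN(0,1)$. The law of large numbers for uniformly integrable arrays gives $\hat s(f^*-g^*)/(\sqrt n\sigma)\to_p1$. Therefore $L_A/(\sqrt n\sigma)\to_dN(\lambda-z,1)$. ∎

### A.5. Proof of Theorem 4

Put $N:=\lfloor e^K\rfloor$, $\pi:=\kappa^\beta$, $\epsilon:=\kappa^{1-\beta}/4$ and $q:=\log2/\log3$. An observation is $x=(x_0,x_1,\dots,x_N)\in\{0,1\}\times\{-1,1\}^N$.

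Take densities with respect to the law under which $x_0$ is Bernoulli$(\pi)$ and the other coordinates are independent fair signs. Let

$$\mathcal B=\{0\},\qquad\mathcal A=\{f_1,\dots,f_N\},\qquad f_j(x):=\log(1+x_0x_j/2).$$

Assumption 1 holds with $F=b=1$, $\delta=0$ and singleton cells.

Under $P_0$, let all coordinates be independent, with $x_0$ Bernoulli$(\pi)$ and $\Pr(x_j=1)=q$ for $j\ge1$. Then $P_0f_j=\pi(q\log3-\log2)=0$, so $d(P_0)=0$.

Obtain $P_j$ from $P_0$ by raising $\Pr(x_j=1\mid x_0=1)$ to $q+\epsilon$, which is less than one. Then $P_jf_k=0$ for $k\ne j$, and

$$d(P_j)=P_jf_j=\pi\epsilon\log3\ge\kappa/4.$$

For $k\neq j$,

$$P_j(f_k-f_j)^2\le\pi(\log3)^2\le5\,d(P_j)^\beta.$$

Also $\sigma^2\le\pi$, so $\sigma/\sqrt n\le\kappa^{\beta/2}/\sqrt n=\kappa/\sqrt K$. This proves (i) and (ii).

The likelihood ratios $l_j:=dP_j/dP_0$ satisfy $P_0(l_jl_k)=1$ for $j\ne k$, and

$$P_0l_j^2=1+\frac{\pi\epsilon^2}{q(1-q)}\le1+\frac{5K}{16n}.$$

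The $\chi^2$ divergence of $N^{-1}\sum_jP_j^n$ from $P_0^n$ is therefore at most $e^{5K/16}/N\le2e^{-K/2}$. Their total variation distance is at most $e^{-K/4}$. So the average over $j$ of the probability of selecting A is at most $\alpha+e^{-K/4}$, which gives (iii). ∎

### A.6. Proof of Corollary 2

Partition each parameter set into at most $(5n)^p$ cells of diameter at most $1/n$. Assumption 1(ii) then holds with $D=F/n$ and $K=p\log(5n)$, whenever $b\ge PF$.

In the first case, take $b=n^{\gamma'}$ with $1/q<\gamma'<\gamma$. Then one can take $\delta=nM_0b^{-q}\to0$. In the second case, take $b=3M_0\log n$. Then $P[F1\{F>b\}]\le2(b+M_0)e^{-b/M_0}$, so one can take $\delta=4n^{-2}$.

In both cases $bK^4/\rho\to0$. Part (i) follows from Corollary 1. Part (iii) follows from Theorem 3, since $K=O(\rho)$.

For (ii), maximizers $f^*$ and $g^*$ exist by compactness, and (A.8) holds without any margin condition. Since $P(f-f^*)\le0$,

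$$R_A\le\sup_f|\nu(f-f^*)|+\sqrt5\,E_e\sup_f|W(f-f^*)|+z\sup_f\hat s(f-f^*).$$

The functions $(f-f^*)(x)$ and $e\,(f-f^*)(x)$ form Lipschitz families whose envelopes have second moments bounded over $\mathcal P$. By the bracketing maximal inequality (van der Vaart 1998, Example 19.7 and Corollary 19.35), their centered sums have expected suprema of order $\sqrt n$.

The centering term $\bar h\sum_ie_i$ in $W(h)$ is also of order $\sqrt n$ in expectation, uniformly in $h=f-f^*$. Finally, $\sup_f\hat s(f-f^*)\le2S(F^2)^{1/2}$. Thus $R_A$, and likewise $R_B$, is $O_p(\sqrt n)$. As $\sigma$ is bounded and $\rho=o(\sqrt n)$, we obtain $L_A=nd(P)+O_p(\sqrt n)$. ∎
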